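\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[algo2e,ruled,noend]{algorithm2e}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\newtheorem*{problem*}{Problem}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Pro}{\mathbb{P}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\opt}{\mathrm{OPT}}

\title{Planning under Recharging Payoffs:\\ A Short Proof via Poisson Tickets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In bandits with recharging payoffs, an arm pays more the longer it has rested, and at most $k$ arms may be played per round. Papadigenopoulos, Caramanis and Shakkottai proved that their Randomize-Then-Interleave algorithm collects, in expectation and in the long run, at least a $1-k^k/(e^k k!)$ fraction of the optimal payoff. Their proof uses the extreme points of a linear program, a submodular comparison for one exceptional arm, and Yan's theorem on the correlation gap of uniform matroids. We prove the same guarantee, for the same algorithm and every $k$, without these three ingredients. The analysis takes about a page. It compares the algorithm with a lottery in which the number of tickets is exactly Poisson, so that the approximation ratio can be computed directly. Beyond the basic rules of expectation, it relies only on the fact that independent Poisson variables have a Poisson sum.
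\end{abstract}

\section{Introduction}

A listener who has just heard a favorite song will usually enjoy it more next week than right away. A platform that chooses what to play must therefore decide how often to return to each item, and must fit these returns into a limited number of slots. The following model, which originates with Immorlica and Kleinberg \cite{IK18}, isolates this scheduling task. We use the version studied in \cite{SLZZ21,PCS22}.

\begin{problem*}[Planning under recharging payoffs]
There are $n$ arms. Playing arm $i$ exactly $\tau$ rounds after its previous play earns $p_i(\tau)\in[0,1]$. The functions $p_i$ are known, non-decreasing, and constant from some delay $\tau^{\max}$ onward. The player chooses at most $k$ arms in each round and wants to maximize the total payoff over $T$ rounds, without being told $T$.
\end{problem*}

We call this problem $k$-RB and write $\opt(T)$ for its optimum. The constant of interest is
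\[
\gamma_k = 1-\frac{k^k}{e^k k!},
\]
which equals $1-1/e$ for $k=1$ and is close to $1-1/\sqrt{2\pi k}$ for large $k$.

\subsection{Background and Related Work}

For $k=1$, Immorlica and Kleinberg \cite{IK18} give a long-run approximation scheme for concave payoffs, and Basu et al.\ \cite{BSSS19} obtain the ratio $1-1/e$ for step functions. Simchi-Levi et al.\ \cite{SLZZ21} treat general payoffs, with ratio $1/4$ for $k=1$ and $1-\mathcal{O}(1/\sqrt{k})$ for large $k$. Papadigenopoulos, Caramanis and Shakkottai \cite{PCS22} improve the ratio to $\gamma_k$ by combining a linear program (LP) with the interleaved scheduling of \cite{PC21}. Foussoul et al.\ \cite{FGPZ23} extend that framework to a richer model, where they obtain $(1-\epsilon)\gamma_k$.

The analysis in \cite{PCS22} first shows that an extreme point of the LP prescribes a single period for all but one of the arms in its support. The remaining \emph{irregular} arm is split into two mutually exclusive copies, and submodularity is used to make the copies independent. The payoff of a round is then bounded by a multilinear extension, and the LP value by a concave closure. The inequality between these two, which is the source of $\gamma_k$, is quoted from Yan \cite{Yan11}. Other known routes to that inequality \cite{BFGG19,KS21,AM23,DLN26} are discussed in Appendix~\ref{app:related}.

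\subsection{Technical Contributions}

We give a short, self-contained proof of the main theorem of \cite{PCS22} (Theorem~4.5 there): the expected payoff of Randomize-Then-Interleave is at least $\gamma_k\opt(T)-\mathcal{O}(k\tau^{\max})$. The proof treats all arms alike and starts from any optimal LP solution, extreme or not. A single explicit construction, Lemma~\ref{lem:shares}, takes the place of both the analysis of the irregular arm and the correlation gap theorem. It needs no reduction to unit weights, no search for a worst-case distribution, and no convexity or limiting argument.

The LP, the algorithm and the guarantee are those of \cite{PCS22}, and rounding every arm at random already appears in \cite{FGPZ23}. Our contribution is the analysis. We do not revisit the regret bound that \cite{PCS22} derive for unknown payoffs.

\subsection{Key Ideas and Intuition}

\paragraph{Shares that ignore the payoffs.}
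In a given round, each arm $i$ is a \emph{candidate} independently with some probability $y_i$, and the algorithm plays the best $k$ candidates. This is at least as good as any fractional division of the $k$ plays that gives each candidate a share of at most one. So it suffices to find a division under which every candidate expects a share of $\gamma_k$. Our shares depend on which arms are candidates, but not on what they would pay. An arm whose period was chosen at random therefore needs no special care. Such shares are the marginals of a contention resolution scheme in the sense of \cite{CVZ14}.

\paragraph{A lottery with a Poisson number of tickets.}
Give each candidate a random number of tickets, and draw $k$ winning tickets uniformly (or all of them, if there are fewer). The share of a candidate is its expected number of winning tickets. We arrange that arm $i$, which holds nothing when it is not a candidate, holds a Poisson number of tickets with mean $y_i$ overall. The total is then Poisson as well, and the expected shares take two lines to compute.

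The ticket distribution, and the idea of working with marginals alone, come from the work of Bruggmann and Zenklusen on matchings \cite{BZ22}. For $k=1$ our lottery is their scheme on a star. For $k>1$ the lottery is not itself a feasible rule, because one arm may win several times. The observation we add is that this does no harm. A candidate holds exactly one ticket on average, so its share is at most one, whoever the other candidates are.

\section{Preliminaries}

\paragraph{Problem definition and notation.}
Let $\N=\{1,2,\ldots\}$, and let $[n]=\{1,\ldots,n\}$ be the set of arms. As in \cite{PCS22}, every arm counts as having been played at time $0$. The \emph{delay} $\sigma_{i,t}$ is the difference between $t$ and the last time before $t$ at which arm $i$ was played. Each $p_i:\N\to[0,1]$ is non-decreasing, with $p_i(\tau)=p_i(\tau^{\max})$ for $\tau\ge\tau^{\max}$. For $S\subseteq[n]$ and numbers $M_1,\ldots,M_n$, we write $M(S)=\sum_{i\in S}M_i$.

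\paragraph{Poisson variables.}
We write $Z_\lambda$ for a Poisson variable of mean $\lambda\ge0$, and $\pi_\lambda(m)=e^{-\lambda}\lambda^m/m!$ for its mass function, with $0^0=1$. Thus $\gamma_k=1-\pi_k(k)$. A sum of independent Poisson variables is Poisson.

\paragraph{Fractional selections.}
We use the familiar fact that taking the best $k$ items beats any fractional choice.

\begin{fact}\label{fact:top}
Let $S$ be finite, and let $w_i\ge0$ and $q_i\in[0,1]$ for $i\in S$, with $\sum_{i\in S}q_i\le k$. Then
\[
\sum_{i\in S}q_iw_i\le\max_{A\subseteq S,\,|A|\le k}\ \sum_{i\in A}w_i .
\]
\end{fact}
\begin{proof}
Let $\theta$ be the $k$-th largest $w_i$, or $0$ if $|S|<k$. The left side is at most $k\theta+\sum_{i\in S}\max\{w_i-\theta,0\}$, which equals the right side.
\end{proof}

\section{The LP Relaxation}

The relaxation of \cite{PCS22} has a variable $x_{i,\tau}\ge0$ for the rate at which arm $i$ is played at delay $\tau\in\N$:
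\begin{align}
\text{maximize}\quad & V(\x)=\sum_{i,\tau}p_i(\tau)\,x_{i,\tau} \tag{LP}\label{lp}\\
\text{subject to}\quad & \sum_{i,\tau}x_{i,\tau}\le k, \tag{C.1}\label{c1}\\
& \sum_{\tau}\tau\,x_{i,\tau}\le1\quad\text{for all } i\in[n]. \tag{C.2}\label{c2}
\end{align}
Moving an arm's mass from delays above $\tau^{\max}$ to $\tau^{\max}$ preserves feasibility and value. Hence the optimum $V^*$ is attained, and is found by solving an LP with $n\tau^{\max}$ variables. By \eqref{c1}, $V^*\le k$. For completeness we include the counting argument of \cite{PCS22} showing that \eqref{lp} is a relaxation.

\begin{lemma}\label{lem:lp}
For every $T\ge1$, we have $\opt(T)\le T\cdot V^*$.
\end{lemma}
\begin{proof}
Given a schedule, let $Tx_{i,\tau}$ count its plays of arm $i$ at delay $\tau$. There are at most $kT$ plays, which gives \eqref{c1}. The delays at which arm $i$ is played add up to the time of its last play, which gives \eqref{c2}. The schedule earns $T\cdot V(\x)\le T\cdot V^*$.
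\end{proof}

\section{The Approximation Guarantee for Planning}

Algorithm~\ref{alg} gives each arm a random arithmetic progression of rounds in which it may be played.

\begin{algorithm2e}[ht]
\DontPrintSemicolon
\caption{Randomize-Then-Interleave \cite{PCS22}, with one rounding rule for all arms}\label{alg}
Compute an optimal solution $\x$ of \eqref{lp}.\;
\For{each arm $i$, independently,}{
Draw a period $\tau_i$, equal to $\tau\in\N$ with probability $\tau x_{i,\tau}$ and to $\infty$ with the remaining probability.\;
If $\tau_i<\infty$, draw an offset $r_i$ uniformly from $\{0,\ldots,\tau_i-1\}$.\;
}
\For{$t=1,2,\ldots$}{
Form the candidate set $C_t=\{i:\tau_i<\infty\text{ and } t\equiv r_i \pmod{\tau_i}\}$.\;
Play a set $A\subseteq C_t$ with $|A|\le k$ that maximizes $\sum_{i\in A}p_i(\sigma_{i,t})$.\;
}
\end{algorithm2e}

The periods are well defined by \eqref{c2}. The algorithm as written in \cite{PCS22} is the special case in which $\x$ is an extreme point. It omits arms whose variables all vanish, sets $\tau_i=\tau$ when $x_{i,\tau}=1/\tau$, and draws the period of the irregular arm with probabilities $\tau x_{i,\tau}$. Each of these is an instance of the rule above, so our analysis applies to it unchanged. (Appendix~\ref{app:vertex} checks that no other case occurs at an extreme point. The analysis does not use this.)

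\subsection{Approximation Analysis: Sharing the Plays}

The first lemma concerns only a random set of arms. The tickets in its proof are never sampled by the algorithm.

\begin{lemma}[Fair shares]\label{lem:shares}
Let $C\subseteq[n]$ contain each $i$ independently with probability $y_i$, where $\lambda=\sum_i y_i\le k$. There are numbers $q_i(S)\in[0,1]$, for $i\in S\subseteq[n]$, such that
\[
\sum_{i\in S}q_i(S)\le k\quad\text{for every } S,
\qquad\text{and}\qquad
\E\big[q_i(C\cup\{i\})\big]\ge\gamma_k\quad\text{for every } i.
\]
\end{lemma}
\begin{proof}
Let the ticket counts $M_1,\ldots,M_n$ be independent of each other and of $C$, with $\Pro[M_i=m]=e^{-y_i}y_i^{m-1}/m!$ for $m\ge1$ and the remaining mass at $0$. For $m\ge1$,
\begin{equation}\label{eq:tickets}
m\cdot\Pro[M_i=m]=\pi_{y_i}(m-1)
\qquad\text{and}\qquad
y_i\cdot\Pro[M_i=m]=\pi_{y_i}(m).
\end{equation}
Summing the first identity over $m\ge 1$ shows that the prescribed masses total at most $1$, so that $M_i$ exists, and that $\E[M_i]=1$. Define
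\[
q_i(S)=\E\big[M_i\cdot h(M(S))\big],
\qquad\text{where}\quad h(z)=\frac{k}{\max\{k,z\}}.
\]
Since $0\le h\le1$, we have $0\le q_i(S)\le\E[M_i]=1$. Since $zh(z)\le k$, we have $\sum_{i\in S}q_i(S)\le k$.

Now fix $i$. By the second identity in \eqref{eq:tickets}, the independent variables $M_j\mathbf{1}\{j\in C\}$ are Poisson with means $y_j$. So $R=M(C\setminus\{i\})$ is Poisson with mean $\lambda-y_i$, and is independent of $M_i$. By the first identity,
\[
\E\big[q_i(C\cup\{i\})\big]
=\E\big[M_i\,h(M_i+R)\big]
=\sum_{m\ge1}\pi_{y_i}(m-1)\,\E\big[h(m+R)\big]
=\E\big[h(1+Z_\lambda)\big].
\]
This is at least $\E[h(1+Z_k)]$, because $h$ is non-increasing and $Z_k$ is distributed as $Z_\lambda$ plus an independent $Z_{k-\lambda}$. Finally, $\pi_k(z)\cdot k/(z+1)=\pi_k(z+1)$, so
\[
\E\big[h(1+Z_k)\big]=\sum_{0\le z<k}\pi_k(z)+\sum_{z\ge k}\pi_k(z+1)=1-\pi_k(k)=\gamma_k. \qedhere
\]
\end{proof}

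\subsection{Approximation Analysis: From Shares to Payoffs}

\begin{lemma}\label{lem:round}
In every round $t\ge\tau^{\max}$, Algorithm~\ref{alg} earns at least $\gamma_kV^*$ in expectation.
\end{lemma}
\begin{proof}
Let $B_{i,\tau}$ be the event that $\tau_i=\tau$ and $i\in C_t$. The offset is uniform, so $\Pro[B_{i,\tau}]=\tau x_{i,\tau}\cdot(1/\tau)=x_{i,\tau}$. Thus the arms belong to $C_t$ independently with probabilities $y_i=\sum_\tau x_{i,\tau}$, which sum to at most $k$ by \eqref{c1}. Let $q_i(S)$ be the shares that Lemma~\ref{lem:shares} provides for $C_t$.

Every $i\in C_t$ satisfies $p_i(\sigma_{i,t})\ge p_i(\tau_i)$. Indeed, if the algorithm has played $i$ before, then $\sigma_{i,t}$ is a positive multiple of $\tau_i$. Otherwise $\sigma_{i,t}=t\ge\tau^{\max}$, where $p_i$ is at its maximum. By Fact~\ref{fact:top}, the payoff of round $t$ is therefore at least
\[
\sum_{i\in C_t}p_i(\tau_i)\,q_i(C_t)=\sum_{i,\tau}p_i(\tau)\cdot\mathbf{1}\{B_{i,\tau}\}\cdot q_i(C_t\cup\{i\}).
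\]
The event $B_{i,\tau}$ depends only on the period and offset of arm $i$, while the set $C_t\cup\{i\}$ depends only on those of the other arms. The two are independent, so the right side has expectation
\[
\sum_{i,\tau}p_i(\tau)\,x_{i,\tau}\,\E\big[q_i(C_t\cup\{i\})\big]\ge\gamma_kV(\x)=\gamma_kV^*. \qedhere
\]
\end{proof}

Summing over the rounds gives the theorem of \cite{PCS22}.

\begin{theorem}\label{thm:main}
For every instance of $k$-RB and every horizon $T$, the expected total payoff of Algorithm~\ref{alg} is at least
\[
\left(1-\frac{k^k}{e^k k!}\right)\opt(T)-k\cdot\tau^{\max}.
\]
\end{theorem}
\begin{proof}
Payoffs are non-negative, so by Lemma~\ref{lem:round} the expected total is at least $(T-\tau^{\max})\gamma_kV^*$. Now use $TV^*\ge\opt(T)$, from Lemma~\ref{lem:lp}, and $\gamma_kV^*\le k$.
\end{proof}

\section*{Conclusion and Further Directions}

The guarantee of Randomize-Then-Interleave follows from one lottery, in which each ticket faces a Poisson number of rivals with mean at most $k$ and so wins with probability at least $\gamma_k$. The proof of Lemma~\ref{lem:round} uses optimality only in its last equality. It therefore gives $\gamma_kV(\x)$ per round for any feasible $\x$, including an approximate LP solution. We have not improved the ratio. It would be interesting to know whether an equally short lottery argument yields the slightly better constant that \cite{KS21} obtain for contention resolution among a fixed number $n$ of elements.

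\appendix

\section{Related Work}\label{app:related}

The existence of shares as in Lemma~\ref{lem:shares} is known: it follows from Yan's bound \cite{Yan11} by the LP duality argument of Chekuri, Vondr\'ak and Zenklusen \cite{CVZ14}. Any of the arguments below could supply the constant in Theorem~\ref{thm:main}, so they are the natural points of comparison for our proof.

Yan \cite{Yan11} first determines the correlation gap of $\min\{|S|,k\}$ by solving an extremal problem over the marginals. He then extends the bound to weights, and obtains $\gamma_k$ as the limit of a binomial expression that is monotone in $n$. Barman et al.\ \cite{BFGG19}, working on multi-coverage, compare Bernoulli sums with Poisson variables through the convex order, and use a further convexity lemma for the dependence on the mean. To apply their approach here, one must also split the payoffs into level sets. The lottery dispenses with all three steps. The ticket total is already Poisson, a smaller mean only removes rivals, and the shares serve all payoffs at once.

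Kashaev and Santiago \cite{KS21} give an explicit scheme that is optimal for each $n$ and $k$. Its analysis maximizes a multivariate polynomial, by finding its interior critical point and treating the boundary by induction on $n$. Arnosti and Ma \cite{AM23} reach $\gamma_k$ when elements arrive in random order. Dughmi, Livanos and Nuti \cite{DLN26} do so with only one sample per element. These results give more than the planning problem requires, since Algorithm~\ref{alg} sees all the candidates of a round together and the shares need only exist.

The closest argument to ours is that of Bruggmann and Zenklusen \cite{BZ22}. They keep an active edge of marginal $y$ with probability $(1-e^{-y})/y$, and then give it a Poisson multiplicity conditioned to be positive. The resulting law is that of our $M_i$. They normalize the multiplicities so that every outcome is a fractional matching, whereas our bound $q_i(S)\le1$ holds only after averaging over the tickets. Our use of \eqref{eq:tickets} is a form of the classical identity $\E[Z_\lambda f(Z_\lambda)]=\lambda\,\E[f(Z_\lambda+1)]$, which underlies the Stein--Chen method \cite{Che75}.

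\section{The Algorithm at an Extreme Point}\label{app:vertex}

The description of the algorithm in \cite{PCS22} presupposes the following property, which is the content of their Lemma~3.5. Algorithm~\ref{alg} and Theorem~\ref{thm:main} do not depend on it. We prove it so that the identification of the two algorithms can also be checked here.

\begin{fact}
Let $\x$ be an extreme point of \eqref{lp}. With at most one exception, each arm $i$ has either no positive variable or exactly one, of the form $x_{i,\tau}=1/\tau$. The exceptional arm has at most two positive variables.
\end{fact}
\begin{proof}
Add slack variables to turn \eqref{c1} and \eqref{c2} into $n+1$ equations. At most $n+1$ variables, slacks included, are positive. Otherwise $n+2$ of them would have linearly dependent columns, and $\x$ could be perturbed in two opposite directions. The $n$ equations from \eqref{c2} involve disjoint sets of variables, and each contains a positive one. Hence all of them contain exactly one, except possibly a single equation with two. A lone positive variable is either the slack or some $x_{i,\tau}=1/\tau$.
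\end{proof}

\end{document}
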